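# Sparse Factorized Interaction Models Identify More Blocks Than Features: A $p^{4/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Factorization-based High-order Interaction Model (FHIM) writes the interaction matrix of $p$ features as $W=\sum_{k=1}^K a_ka_k^T$, penalizes $\sum_k\|a_k\|_1$, and reports the support of each $a_k$ as a block of interacting features. The data determine only $W$, so the penalty alone selects the blocks. In this paper, we ask how many blocks it can select correctly. Although $W$ has rank at most $p$, the answer for random blocks with weights $\pm1$ is $p^{4/3}$, up to logarithmic factors. For a suitable block size and $K\le cp^{4/3}/\log^2p$, the true blocks are with high probability the unique global minimizer of the penalty among factorizations of every width. For $K\gg p^{4/3}$ and any block size, the symmetric square root of $W$ is cheaper. For block sizes $p^{1/4}\le s\le p^{1/3}$, we locate the transition at $K=ps$, again up to logarithmic factors.

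**Keywords:** Sparse learning; Feature interactions; Overcomplete factorization; Factor rotation

## 1. INTRODUCTION

Factorized interaction models are attractive because their factors can be interpreted. In FHIM, introduced by Purushotham, Min, Kuo and Ostroff [12], a factor stands for a group of features that act together, such as the proteins in a pathway. A protein can belong to many pathways, so there may be more groups than features. However, $AA^T$ is unchanged when the factor matrix $A$ is padded with zero columns and rotated. The reported groups are meaningful only if the $\ell_1$ penalty prefers the true factors to all these alternatives. When $K>p$, it must prefer $K$ linearly dependent factors although $p$ factors would fit equally well.

In this paper, we determine how far this preference extends. Our results are as follows: (1) under four overlap conditions on the blocks, a randomly signed factor matrix is the unique global minimizer of the penalty, and every missed block has a quantified cost; (2) random blocks satisfy these conditions up to $K\asymp p^{4/3}/\log^2p$; (3) the exponent $4/3$ is optimal for random blocks; (4) the global FHIM estimator recovers the blocks and their number without adaptive weights.

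## 2. RELATED WORK

The oracle theorems in [12] concern a local minimizer and assume a positive definite Fisher information. Rotation invariance excludes this assumption when $K\ge2$ (Proposition 4.1).

Choosing a rotation by an $\ell_1$ criterion is studied in factor analysis [6, 7, 10, 11], with fewer factors than variables. It is also studied in dictionary learning [3, 9, 13], where the guarantees use at least as many samples as atoms. In our notation, both settings have $K\le p$, as does the Boolean factorization algorithm of [5]. The squared penalty $\sum_k\|a_k\|_1^2$ induces a convex function of $W$ [2, 4]. The FHIM penalty induces a function that is homogeneous of degree $1/2$, so that theory does not apply.

The closest work is by Abrahamsen and Rigollet [1]. They recover a Bernoulli–Gaussian matrix from $AA^T$ by a combinatorial algorithm, for $K$ up to order $p^2/s^2$, where $s$ is the expected block size. Our condition (S3) is a version of their overlap condition. It is therefore known that more than $p$ blocks can be identifiable, but their result does not address a penalized criterion. To our knowledge, ours is the first global recovery theorem for the $\ell_1$ criterion with $K\gg p$. We also show that the criterion fails in a large part of the range where their algorithm succeeds.

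Section 3 formulates the problem, Section 4 explains the argument, Section 5 states the results, and Section 6 concludes. The main proofs are in the Appendix.

## 3. PROBLEM FORMULATION

Consider $n$ samples from the model
$$y^{(i)}=\beta^{*T}x^{(i)}+x^{(i)T}Wx^{(i)}+\eta^{(i)},\qquad W=AA^T,\tag{1}$$
where $A=(a_1,\dots,a_K)\in\mathbb R^{p\times K}$. With a common tuning parameter, FHIM minimizes
$$\frac12\sum_{i=1}^n\big(y^{(i)}-\beta^Tx^{(i)}-x^{(i)T}BB^Tx^{(i)}\big)^2+\lambda_n\big(\|\beta\|_1+\|B\|_1\big),\tag{2}$$
where $\|B\|_1$ is the entrywise norm. The loss depends on $B$ only through $BB^T$, so the choice of blocks is governed by
$$\min\{\|B\|_1:\ BB^T=W,\ B\text{ has any finite number of columns}\}.\tag{3}$$

We call a feasible $B$ a *factor* of $W$. We say that $A$ is *identified* if it is the only minimizer of (3), up to column permutations, column signs and zero columns. Block $k$ is the support $S_k$ of $a_k$.

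We use two random models. In the **sign model**, the $S_k$ are independent uniform $s$-subsets of $[p]$, and the nonzero entries $\sigma_{ik}$ are independent uniform signs. In the **Gaussian model**, each entry is independently standard normal with probability $s/p$ and zero otherwise. Throughout, $L=\log p$.

## 4. OUR APPROACH

We begin with two elementary facts.

**PROPOSITION 4.1.** *(a) If $K\ge2$ and $A\ne0$, the Fisher information for $(\beta,A)$ is singular. (b) A minimizer of (3) has at most $p(p+1)/2$ nonzero columns.*

For (a), the likelihood is constant along $Ae^{tS}$, where $S$ is skew-symmetric and $AS\neq0$. For (b), a nontrivial relation $\sum_j\gamma_jb_jb_j^T=0$ gives factors with columns $\sqrt{1+t\gamma_j}\,b_j$, whose cost is strictly concave near $t=0$.

To see where the threshold comes from, suppose each feature lies in about $d$ blocks. Then $\|A\|_1\approx pd$, while the first-order expansion of $W^{1/2}$ around $\sqrt d\,I$ has cost of order $ps\sqrt d$. These costs cross at $d\approx s^2$, that is, at $K\approx ps$.

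To rule out every other factor below this point, we use
$$f(B)=\|B\|_1+\tfrac12\|B\|_F^2,$$
defined in the same way for vectors. On factors of $W$, it differs from $\|B\|_1$ by a constant. We pair the equation $BB^T=W$ with test matrices chosen after seeing $B$. A first family of tests shows that a cheap factor must contain most blocks nearly intact. It could still store two blocks in one column, since $a_k+a_l$ costs no more than $a_k$ and $a_l$ separately. A second family excludes such mergers. Talagrand's convex distance inequality makes the estimates uniform over both families.

## 5. THEORETICAL PROPERTIES

### 5.1 Identification of the Blocks

Let $S_1,\dots,S_K$ be fixed sets of size $s$. Let $N_k(i)$ consist of feature $i$ and all features that share with $i$ a block other than block $k$. The conditions below involve a number $d$ and a small absolute constant $\epsilon>0$, fixed in the proof.

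**(S1)** Every feature lies in at most $d$ blocks, and $sL\le d\le\epsilon^2s^2/L^3$.

**(S2)** $|S_k\cap S_l|\le16$ for $k\ne l$.

**(S3)** $|S_k\cap N_k(i)|\le\epsilon s$ for every $k$ and every $i\in[p]$.

**(S4)** Any $m\le d$ blocks cover at least $(1-\epsilon)sm$ features.

**LEMMA 5.1.** *There is an absolute $c>0$ such that, if*
$$L^5\le s\le p^{2/5},\qquad K\le c\min\{ps/L^3,\ p^2/s^2\},\tag{4}$$
*then the supports in the sign model satisfy (S1)–(S4) with probability tending to one as $p\to\infty$.*

A factor *misses* block $k$ if none of its columns is within $\ell_1$ distance $s/100$ of $\pm a_k$.

**THEOREM 5.2.** *Suppose (S1)–(S4) hold and the nonzero entries of $A$ are independent uniform signs. With probability $1-O(1/p)$, the matrix $A$ is identified, and every factor $B$ of $W$ satisfies*
$$\|B\|_1\ge\|A\|_1+c's\cdot\#\{\text{blocks missed by }B\},$$
*where $c'>0$ is absolute.*

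Taking $s=\lceil p^{1/3}L\rceil$ in (4) gives identification for $K$ of order $p^{4/3}/L^2$. Moreover, every factor with at most $K/2$ columns costs at least $(1+c'/2)\|A\|_1$. When $K\ge2p$, this includes every factor whose width is the rank of $W$.

### 5.2 Failure for Larger $K$

**THEOREM 5.3.** *In both random models, for every $1\le s\le p$,*
$$P\big(\|A\|_1\le\|W^{1/2}\|_1\big)\le C\sqrt{p^{4/3}/K},$$
*where $C$ is absolute. If $s\ge p^{1/4}$, this probability is also at most $C\sqrt{ps/K}$.*

Thus, in the sign model, the largest number of identified blocks over all block sizes lies between the orders $p^{4/3}/L^2$ and $p^{4/3}$. For $p^{1/4}\le s\le p^{1/3}$, the transition lies between the orders $ps/L^3$ and $ps$.

In the Gaussian model with $s=L^2$, the algorithm of [1] succeeds up to $K\asymp p^2/L^4$. There, the failure beyond $p^{4/3}$ is caused by the penalty, since $W$ still determines the blocks.

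The results also apply to orthogonal dictionary learning. Suppose we observe the $p$ columns of $Y=UA^T$, with $U\in O(K)$ unknown and $A$ from the sign model. For suitable $s$, minimizing $\|V^TY\|_1$ over $V\in O(K)$ recovers the codes $A^T$, up to a signed permutation, from $O(K^{3/4}\log^{3/2}K)$ samples. This is too few samples to determine the dictionary itself. With $o(K^{3/4})$ samples, the criterion fails for every $s$.

### 5.3 The FHIM Estimator When $n\to\infty$

**COROLLARY 5.4.** *Fix an identified $A$ with entries in $\{0,\pm1\}$. In (1), let the $x^{(i)}$ be independent $N(0,I)$ vectors. Let the noise be i.i.d., independent of them, centered and of finite variance. Fix any width $K'\ge K$, and let $\hat B$ come from a global minimizer of (2). If $\lambda_n\to\infty$ and $\lambda_n/n\to0$, then $\hat B\to(A,0)$ in probability, up to column permutations and signs.*

In particular, thresholding $\hat B$ at $1/2$ returns the blocks and their number with probability tending to one.

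## 6. CONCLUSIONS

The FHIM penalty identifies about $p^{4/3}$ random blocks among $p$ features, and no more. Three directions remain open: (i) the transition for block sizes below $p^{1/4}$ or well above $p^{1/3}$, and the correct logarithmic factors; (ii) identification with weights of unequal magnitude; (iii) whether the greedy algorithm of [12] reaches the global minimizer studied here.

## References

[1] N. Abrahamsen and P. Rigollet. Sparse Gaussian ICA. arXiv:1804.00408, 2018.

[2] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[3] Y. Bai, Q. Jiang, and J. Sun. Subgradient descent learns orthogonal dictionaries. arXiv:1810.10702, 2018.

[4] A. S. Bandeira, D. G. Mixon, and S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154, 2024.

[5] S. Chen, Z. Song, R. Tao, and R. Zhang. Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570, 2021.

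[6] A. Dallakyan and M. Pourahmadi. Sparse factor rotation on the manifold of orthogonal matrices. arXiv:2612.27856, 2026.

[7] S. Freyaldenhoven. Identification through sparsity in factor models: The $\ell_1$-rotation criterion. Federal Reserve Bank of Philadelphia Working Paper 20-25.

[8] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. In *STOC*, 1989.

[9] Q. Geng, H. Wang, and J. Wright. On the local correctness of $\ell^1$ minimization for dictionary learning. arXiv:1101.5672, 2011.

[10] R. I. Jennrich. Rotation to simple loadings using component loss functions: The orthogonal case. *Psychometrika*, 69, 2004.

[11] X. Liu, G. Wallin, Y. Chen, and I. Moustaki. Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika*, 88, 2023.

[12] S. Purushotham, M. R. Min, C.-C. J. Kuo, and R. Ostroff. Factorized sparse learning models with interpretable high order feature interactions. In *KDD*, 2014.

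[13] D. A. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. In *COLT*, 2012.

[14] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81, 1995.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

# APPENDIX

## A. PROOFS FOR SECTION 5.1

The letter $C$ denotes absolute constants independent of $\epsilon$. We take $\epsilon$ sufficiently small and then $p$ sufficiently large.

**PROOF OF LEMMA 5.1.** Set $d=\max(6Ks/p,sL)$. For small $c$, we have $d\le\epsilon^2s^2/L^3$, $ds/p\le\epsilon/11$ and $K\le p^{7/5}$.

The number of blocks containing a given feature is binomial with mean at most $d/6$. Hence (S1) fails with probability at most $p2^{-d}$. Condition (S2) fails with probability at most $K^2(s^2/p)^{17}\le p^{-3/5}$.

The set $N_k(i)$ is independent of $S_k$, and under (S1) it has size at most $ds$. A fixed set of that size meets $S_k$ in more than $\epsilon s$ features with probability at most $(eds/(\epsilon p))^{\epsilon s}\le2^{-\epsilon s}$. A union bound gives (S3).

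Finally, expose the elements of $m\le d$ given blocks one at a time. Each repeats an earlier element with conditional probability at most $2ds/p$. More than $\epsilon sm$ repeats occur with probability at most $(2eds/(\epsilon p))^{\epsilon sm}\le2^{-\epsilon sm}$. Summing over $m$ and the at most $K^m$ choices gives (S4). □

From now on the supports are fixed and satisfy (S1)–(S4). Put $R=3\sqrt d$. By (S1),
$$K\le p^2,\qquad s\ge L^4/\epsilon^2,\qquad R\le3\epsilon s/L^{3/2},\qquad 8R\le\epsilon^2s.\tag{5}$$
The matrices $a_ka_k^T$ are independent and positive semidefinite, each has norm $s$, and $\mathbb EW\preceq dI$. The matrix Chernoff bound [15] gives $P(\|W\|_{op}\ge9d)\le p(e/9)^{9d/s}=O(1/p)$. So, outside this event, every factor of $W$ has operator norm at most $R$.

We also use the following consequence of Cauchy–Schwarz. If $z\in\mathbb R^N$ has sorted absolute entries $z_1^*\ge\dots\ge z_N^*$, then
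$$\int_0^\infty\sqrt{\#\{i:|z_i|>t\}}\,dt=\sum_iz_i^*(\sqrt i-\sqrt{i-1})\le\sqrt{1+\log N}\,\|z\|_2.\tag{6}$$

### A.1 Heavy Blocks and Pieces

For $z\in\mathbb R^p$, write $m_k=\sum_{i\in S_k}|z_i|$. Block $k$ is *heavy* for $z$ if $m_k>\epsilon s$. For a heavy block, the *piece* $z^k$ is the restriction of $z$ to the features of $S_k$ that lie in no other heavy block. For other blocks set $z^k=0$, and put $z^0=z-\sum_{k\ge1}z^k$. These vectors have disjoint supports, so $f(z)=\sum_{k\ge0}f(z^k)$. The pieces do not depend on the signs of $A$.

**LEMMA A.1.** *For any set $O$ of blocks,*
$$\sum_{k\in O}m_k\le\|z\|_1+4|O|\,\|z\|_2.\tag{7}$$
*If $\|z\|_2\le R$ and $O$ is the set of heavy blocks, then*
$$\sum_Om_k\le2\|z\|_1,\qquad\sum_Om_k^2\le2s\|z\|_2^2,\qquad\sum_O(m_k-\|z^k\|_1)^2\le\epsilon^2s\|z\|_2^2.\tag{8}$$

*Proof.* Let $n_i$ count the blocks of $O$ containing $i$. By (S2), $\sum_i(n_i-1)_+^2\le\sum_in_i(n_i-1)\le16|O|^2$. Cauchy–Schwarz gives (7). For heavy blocks, $4|O|R\le\frac12\sum_Om_k$, which gives the first part of (8).

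The indicator vectors of the blocks in $O$ have a Gram matrix of norm at most $s+16|O|$. Thus $\sum_Om_k^2\le s\|z\|_2^2+16|O|R^2$, and the last term is at most $\frac12\sum_Om_k^2$. This gives the second part, and also $|O|\le2sR^2/(\epsilon s)^2\le\epsilon^2s/32$.

The part of $S_k$ shared with other heavy blocks has size at most $16|O|$. The indicators of these parts have a Gram matrix of norm at most $32|O|\le\epsilon^2s$. This gives the third part. □

### A.2 A Single Test Matrix

A *template* consists of:

- a set of ordered pairs $\pi=(k,l)$ of blocks, with $k=l$ allowed, in which no first entry and no second entry is repeated;
- for each pair, a matrix $H^\pi$ supported in $S_k\times S_l$, with zero diagonal and entries in $[-4,4]$, such that different pairs have disjoint supports.

Templates do not depend on the signs. The *test matrix* is $X=\sum_\pi X^\pi$, where $X^\pi=H^\pi\circ a_ka_l^T$ and $\circ$ is the entrywise product.

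For $T\subseteq[p]$, call block $k$ *rich* if $|S_k\cap T|>8\sqrt{|T|}$. Call a pair *poor* if neither block is rich, and let $X_T$ be the sum of $X^\pi$ over poor pairs. Applying (7) to the indicator of $T$ gives
$$\sum_{k\text{ rich}}|S_k\cap T|\le2|T|.\tag{9}$$
In the spirit of [8], we control poor pairs by concentration and the others by counting.

**LEMMA A.2.** *Fix a template. With probability $1-O(p^{-2})$, for all $T$ and all $x,x'\in\{0,\pm1\}^p$ supported in $T$,*
$$|x^TX_Tx'|\le CL|T|\min(\|x\|_2,\|x'\|_2).$$

*Proof.* Rescale so that the entries of each $H^\pi$ lie in $[-1,1]$. The transpose of a template is a template, so it suffices to prove the bound with $\|x\|_2$. Since $X_T$ has zero diagonal, $x^TX_Tx'=4\,\mathbb E_I\,x_I^TX_Tx'_{I^c}$ for a uniform subset $I\subseteq[p]$. By this standard decoupling, we may assume that $x$ and $x'$ have disjoint supports.

Fix $x$ with $m\ge1$ nonzero entries. For $\pi=(k,l)$ and $j\in S_l$, let
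$$\zeta_{\pi j}=\sum_iH^\pi_{ij}\sigma_{ik}x_i,$$
and let $r_{\pi j}$ be the number of nonzero terms. Put $g_\pi=\max_j\zeta_{\pi j}^2/r_{\pi j}$, with $0/0=0$. The sub-Gaussian bound $\mathbb E\exp(\zeta_{\pi j}^2/(4r_{\pi j}))\le\sqrt2$ yields
$$\mathbb E\exp\big((g_\pi-12L)_+/4\big)\le1+2p^{-2}.$$
The $g_\pi$ are independent, and there are at most $p^2$ of them. Therefore
$$\sum_\pi(g_\pi-12L)_+\le20mL\tag{10}$$
fails with probability at most $e^2p^{-5m}$. There are at most $(2p)^m$ choices of $x$, so (10) holds for all $x$ with probability $1-O(p^{-4})$.

Now fix $T$ and $x'$ as well, and put $r_\pi=\sum_{j\in S_l\cap T}r_{\pi j}$. Disjointness of the supports of the $H^\pi$ gives $\sum_\pi r_\pi\le m|T|$, and poor pairs have $r_\pi\le64|T|$. Under (10),
$$V:=\sum_{\pi\text{ poor}}\ \sum_{j\in S_l\cap T}\zeta_{\pi j}^2\le\sum_{\pi\text{ poor}}g_\pi r_\pi\le V_0:=1300Lm|T|.$$
Condition on the signs in the rows where $x\neq0$, which determine $V$. Then $x^TX_Tx'=\sum_{\pi\text{ poor}}\sum_j\zeta_{\pi j}x'_j\sigma_{jl}$ is a weighted sum of distinct independent signs. By Hoeffding's inequality,
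$$P\big(|x^TX_Tx'|>\sqrt{10V_0|T|L},\ V\le V_0\big)\le2p^{-5|T|}.$$
There are at most $(9p)^t$ triples $(T,x,x')$ with $|T|=t$. A union bound finishes the proof. □

**LEMMA A.3.** *On the event of Lemma A.2, every $z$ with $\|z\|_2\le R$ satisfies*
$$\Big|z^TXz-\sum_{\pi=(k,l)}(z^k)^TX^\pi z^l\Big|\le C\epsilon s f(z).$$

*Proof.* Rescale as before. Let $T_t=\{i:|z_i|>t\}$, and let $x^t$ equal $\operatorname{sgn}(z)$ on $T_t$ and zero elsewhere. Then $z=\int_0^\infty x^t\,dt$. Split
$$z^TX^\pi z=\iint(x^t)^TX^\pi x^{t'}\,dt\,dt'=I_\pi+J_\pi,$$
where $I_\pi$ integrates over the region in which $\pi$ is poor for $T_{\min(t,t')}$. Lemma A.2, (5) and (6) give
$$\Big|\sum_\pi I_\pi\Big|\le CL\int|T_t|\,dt\int\sqrt{|T_t|}\,dt\le CL^{3/2}R\|z\|_1\le C\epsilon s\|z\|_1.$$

Put $h_\pi(t)=\max(|S_k\cap T_t|,|S_l\cap T_t|)$. The integrand above is bounded by $|S_k\cap T_t|\,|S_l\cap T_{t'}|$, and $\int|S_k\cap T_t|\,dt=m_k$. Hence
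$$|I_\pi|\le(m_k+m_l)\int_{\pi\text{ poor}}h_\pi\,dt\le C\sqrt LR\,(m_k+m_l),\qquad |J_\pi|\le(m_k+m_l)\int_{\pi\text{ not poor}}h_\pi\,dt.$$

Each block occurs in at most two pairs. By (8), the sum of $|I_\pi|$ over pairs containing a heavy block is at most $C\epsilon s\|z\|_1$. By (9), the sum of $|J_\pi|$ over the other pairs is at most $2\epsilon s\int4|T_t|\,dt=8\epsilon s\|z\|_1$. So, up to an error $C\epsilon s\|z\|_1$, the form $z^TXz$ is the sum of $z^TX^\pi z$ over pairs containing a heavy block.

If only one block of the pair is heavy, then $(z^k)^TX^\pi z^l=0$ and $|z^TX^\pi z|\le\epsilon s\max(m_k,m_l)$. These errors sum to at most $C\epsilon s\|z\|_1$. If both are heavy, then
$$|z^TX^\pi z-(z^k)^TX^\pi z^l|\le m_k(m_l-\|z^l\|_1)+m_l(m_k-\|z^k\|_1).$$
By Cauchy–Schwarz and (8), these errors sum to at most $C\epsilon s\|z\|_2^2$. □

### A.3 Two Families of Tests

**Block tests.** Call a cell $(i,j)\in S_k\times S_k$ *private* if $i\ne j$ and no other block contains both features. On $S_k\times S_k$, let $J$ be the all-ones matrix and $N$ the indicator of the non-private cells. By (S3), the row sums of $N$ are at most $\epsilon s$.

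The matrix $(sI+J)^{-1}=s^{-1}(I-J/(2s))$ has $\ell_\infty$ operator norm at most $3/(2s)$. By a Neumann series, the system
$$\big(sI+J-\operatorname{diag}(N\mathbf 1)-N\big)h=N\mathbf 1$$
has a solution with $\|h\|_\infty\le2\epsilon$. Let $(H_k)_{ij}=1+h_i+h_j$ on private cells and zero elsewhere. The system says that $H_k\mathbf 1=s\mathbf 1$ on $S_k$, and the absolute row sums of $H_k-J$ are at most $5\epsilon s$. Thus the symmetric matrix $X_k=H_k\circ a_ka_k^T$ satisfies
$$X_ka_k=sa_k,\qquad\|X_k-a_ka_k^T\|_{op}\le5\epsilon s,\qquad\langle X_k,W\rangle=s^2.\tag{11}$$
The last identity holds because $X_k$ vanishes on $S_l\times S_l$ for $l\neq k$.

For $w\in\{0,\pm1\}^K$, the *block test* is $X=\sum_k(1+w_k)X_k$. Its template uses the pairs $(k,k)$ with $w_k\ne-1$. Its *complexity* $q$ is the number of nonzero entries of $w$.

**Merger tests.** Take $q$ ordered pairs involving $2q$ distinct blocks, with a sign $\xi_\pi$ for each pair. Assign each cell of $\bigcup_\pi S_k\times S_l$ to the lexicographically first pair whose rectangle contains it. Discard every cell whose two features lie in a common block. Let $\mathcal C_\pi$ be the cells left to $\pi$, and set $H^\pi=\xi_\pi\mathbf 1_{\mathcal C_\pi}$. This *merger test* has complexity $q$, and
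$$\langle X,W\rangle=0,\qquad\sum_\pi|\mathcal C_\pi|\ge(1-3\epsilon)s^2q.\tag{12}$$
To check the count, note that each row meets at most $d$ rectangles. Applying (S4) row by row shows that their union has at least $(1-\epsilon)s^2q$ cells. By (S2) and (S3), at most $16s+\epsilon s^2\le2\epsilon s^2$ cells are discarded from each rectangle.

For a matrix $Z$ with columns $z_j$, let $Z^k$ have columns $z_j^k$.

**LEMMA A.4.** *With probability $1-O(p^{-2})$, the following holds for all block and merger tests simultaneously. Suppose $\|Z\|_{op}\le R$, and $\|Z^k\|_F\le R$ for every block $k$ used by the template. Then, with $\Phi=f(Z)/s$ and $q$ the complexity,*
$$\Big|\langle X,ZZ^T\rangle-\sum_{\pi=(k,l)}\langle X^\pi,Z^k(Z^l)^T\rangle\Big|\le C\epsilon s^2\big(\Phi+\sqrt{q\Phi}/L\big).$$

*Proof.* We use Talagrand's inequality [14] in the following form. For a nonempty set $\mathcal G$ of sign arrays, let
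$$d_T(\sigma,\mathcal G)^2=\min_\nu\sum_{i,k}\nu_{ik}^2,\qquad\nu_{ik}=\nu\{\sigma':\sigma'_{ik}\ne\sigma_{ik}\},$$
where $\nu$ ranges over probability measures on $\mathcal G$. Then $P(\mathcal G)\,P(d_T\ge u)\le e^{-u^2/4}$.

For each template, let $\mathcal G$ be the event of Lemma A.2. There are at most $(2K)^q+(2K^2)^q\le p^{5q}$ tests of complexity $q\ge1$, and one test of complexity zero. Apply Talagrand's inequality to the former and Lemma A.2 to the latter. With probability $1-O(p^{-2})$, every test has a measure $\nu$ with $\sum\nu_{ik}^2\le28qL$.

Put $E=X(\sigma)-\mathbb E_\nu X(\sigma')$. On the support of $H^\pi$, we have $|E_{ij}|\le8(\nu_{ik}+\nu_{jl})$. Therefore $\|E\|_F^2\le CsqL$. Define
$$Q=ZZ^T-\sum_\pi\mathbf 1_{\operatorname{supp}H^\pi}\circ Z^k(Z^l)^T.$$
The quantity to be bounded is $|\langle X(\sigma),Q\rangle|$. Since the supports are disjoint,
$$\|Q\|_F\le R\|Z\|_F+\Big(\sum_\pi\|Z^k\|_F^2\|Z^l\|_F^2\Big)^{1/2}\le2R\|Z\|_F\le2R\sqrt{2s\Phi}.$$
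For each $\sigma'\in\mathcal G$, summing Lemma A.3 over the columns gives $|\langle X(\sigma'),Q\rangle|\le C\epsilon s^2\Phi$. Finally, (5) gives $|\langle E,Q\rangle|\le CsR\sqrt{qL\Phi}\le C\epsilon s^2\sqrt{q\Phi}/L$. □

### A.4 Proof of Theorem 5.2

Assume $\|W\|_{op}\le R^2$ and the conclusion of Lemma A.4. Let $B$ be any factor with no zero column. Put $\delta=1/100$ and $\Gamma=(\|B\|_1-\|A\|_1)/s$.

**Step 1: Decomposing the cost.** For each block $k$ that $B$ does not miss, choose one column within $\ell_1$ distance $\delta s$ of $\pm a_k$. By (S2), these *matched* columns are distinct. After changing its sign, write the chosen column as $x_k+v_k$, where $x_k$ is supported in $S_k$, $v_k$ is supported outside $S_k$, and
$$\|x_k-a_k\|_1+\|v_k\|_1\le\delta s.$$
Let $Z$ consist of the remaining columns, so that $\|Z\|_{op}\le R$. Let $\mathcal B_k$ list the nonzero pieces $z_j^k$, together with $x_k$ if it exists. Define
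$$\Phi=\frac{f(Z)}s,\qquad\Psi=\frac1s\Big(\sum_kf(v_k)+\sum_jf(z_j^0)\Big),$$
$$F_k=\frac1s\sum_{x\in\mathcal B_k}f(x),\qquad P_k=\frac1{s^2}\sum_{x\in\mathcal B_k}x^TX_kx.$$
Since $\|B\|_F=\|A\|_F$,
$$\Gamma=\Psi+\sum_k(F_k-\tfrac32).\tag{13}$$

**Step 2: Applying the block tests.** Call $k$ *overloaded* if $\|Z^k\|_F>R$. Take a block test with $w_k=-1$ for all overloaded $k$. For $i\notin S_k$, row $i$ of $X$ is supported in $N_k(i)$, so $|(Xx_k)_i|\le4(\epsilon+\delta)s$. It follows that
$$\big|(x_k+v_k)^TX(x_k+v_k)-(1+w_k)x_k^TX_kx_k\big|\le(8\epsilon+12\delta)s\|v_k\|_1\le s\|v_k\|_1/5.$$
By (11), $\langle X,BB^T\rangle=s^2\sum_k(1+w_k)$. Lemma A.4 now gives
$$\Big|\sum_k(1+w_k)(P_k-1)\Big|\le\Psi/5+C\epsilon\big(\Phi+\sqrt{q\Phi}/L\big).$$

More generally, let $w\in[-1,1]^K$ equal $-1$ on overloaded blocks. It is the average over $t\in(0,1)$ of the admissible vectors with entries $\operatorname{sgn}(w_k)\mathbf 1\{|w_k|>t\}$. Averaging and using (6),
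$$\Big|\sum_k(1+w_k)(P_k-1)\Big|\le\Psi/5+C\epsilon\big(\Phi+\|w\|_2^2\big).\tag{14}$$

**Step 3: Choosing the weights.** Write each $x\in\mathcal B_k$ as $\alpha_xa_k+x^\perp$, with $x^\perp\perp a_k$. Summing over $\mathcal B_k$, define
$$\tau_k=\Big(\sum\alpha_x^2\Big)^{1/2},\qquad\omega_k=\frac1s\sum\|x^\perp\|_2^2,\qquad M_k=\frac1s\sum\|x\|_1.$$
Then $M_k\ge\sum|\alpha_x|\ge\tau_k$ and $F_k=M_k+(\tau_k^2+\omega_k)/2$. By (11), $|P_k-\tau_k^2|\le5\epsilon\omega_k$. Define the *defect*
$$D_k=(M_k-\tau_k)+\omega_k+(\tau_k-1)^2.$$
Expanding around $\tau_k=1$ shows that $F_k\le3+2D_k$. We choose $w_k$ so that
$$F_k-\tfrac32-(1+w_k)(P_k-1)\ge D_k/4,\qquad w_k^2\le D_k.\tag{15}$$

If $k$ is not overloaded, take $w_k=\max(1-\tau_k,-1)$. The left side of the first inequality is at least
$$(M_k-\tau_k)+\omega_k/4-\tfrac12(\tau_k-1)^2-w_k(\tau_k^2-1).$$
Since $-w_k(\tau_k^2-1)\ge(\tau_k-1)^2\ge w_k^2$, (15) follows.

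If $k$ is overloaded, take $w_k=-1$. Now $\tau_k^2+\omega_k\ge R^2/s\ge7$. Hence $F_k-\frac32-D_k/4\ge(\tau_k^2+\omega_k-7)/4\ge0$ and $D_k\ge\omega_k+\tau_k^2/2-1\ge1$, so (15) holds again.

Combining (13)–(15) yields
$$\Psi+\sum_kD_k\le8\Gamma+C\epsilon\Phi.\tag{16}$$

**Step 4: A cheap factor must merge blocks.** We claim that $\Gamma\ge\epsilon\Phi$. If $\Phi=0$, this follows from (16). Suppose instead that $\Phi>0$ and $\Gamma<\epsilon\Phi$. Then
$$\Psi+\sum_kD_k\le C\epsilon\Phi.\tag{17}$$

Call $k$ *tight* if $D_k\le\kappa:=\delta^2/36$. For tight $k$, let the *principal vector* $u_k\in\mathcal B_k$ maximize $|\alpha_x|$. Its coefficient satisfies
$$\tau_k\ge|\alpha_{u_k}|\ge\tau_k^2/M_k\ge2\tau_k-M_k\ge\tau_k-D_k.$$
The other vectors in $\mathcal B_k$ therefore have total $\ell_1$ norm at most $2D_ks$. Their squared $\ell_2$ norms sum to at most $(4D_k^2+\omega_k)s$. With $\xi_k=\operatorname{sgn}\alpha_{u_k}$, we obtain
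$$\sum_{x\in\mathcal B_k\text{ not principal}}f(x)\le3D_ks,\qquad\|u_k-\xi_ka_k\|_1\le3\sqrt{D_k}\,s\le\delta s/2.\tag{18}$$

Let $\mathcal K$ be the set of tight blocks whose principal vector is a piece of a column of $Z$. Call these vectors *principal pieces*. Blocks that are not tight have $F_k\le(3/\kappa+2)D_k$. By (17) and (18), everything in $Z$ outside the principal pieces has total $f$-cost at most $C\epsilon s\Phi$. Each principal piece costs at most $4s$. Hence $\Phi\le8|\mathcal K|$, and in particular $\mathcal K\neq\emptyset$.

Every $k\in\mathcal K$ is missed by $B$. Otherwise $x_k$ would be a non-principal vector with $f(x_k)\ge s/2$, contrary to (18). So a column containing exactly one principal piece has $\ell_1$ mass at least $\delta s/2$ outside that piece. There are at most $C\epsilon\Phi\le|\mathcal K|/4$ such columns.

The remaining principal pieces lie in columns containing at least two of them. Pairing within columns gives $q\ge|\mathcal K|/4\ge\Phi/32$ disjoint pairs $(k,l)$ such that $u_k$ and $u_l$ lie in the same column.

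**Step 5: Excluding the mergers.** Use the merger test for these pairs, with $\xi_\pi=\xi_k\xi_l$. It vanishes on $S_m\times S_m$ for every block $m$. A matched column $x_m+v_m$ therefore contributes at most $3s\|v_m\|_1$ in absolute value to $\langle X,BB^T\rangle=0$. Lemma A.4 and (17) give
$$\Big|\sum_\pi\langle X^\pi,Z^k(Z^l)^T\rangle\Big|\le3s^2\Psi+C\epsilon s^2\big(\Phi+\sqrt{q\Phi}\big)\le C\epsilon s^2q.$$

On the other hand, $(\xi_ka_k)^TX^\pi(\xi_la_l)=|\mathcal C_\pi|$. Separating the column that contains $u_k$ and $u_l$ from the others, (18) gives
$$\langle X^\pi,Z^k(Z^l)^T\rangle\ge|\mathcal C_\pi|-(\delta+\delta^2/4)s^2-(3\kappa s)^2\ge|\mathcal C_\pi|-2\delta s^2.$$
By (12), the sum over $\pi$ is at least $s^2q/2$. This is a contradiction for small $\epsilon$, which proves the claim.

**Step 6: Conclusion.** The claim and (16) give
$$\Phi+\Psi+\sum_kD_k\le C\Gamma/\epsilon.$$
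In particular $\Gamma\ge0$. If $\Gamma=0$, then $Z$ has no columns, every $v_k$ vanishes, and every block has $\tau_k=1$ and $\omega_k=0$. The columns of $B$ are then exactly the $\pm a_k$.

A missed block has either $\tau_k<1/2$, so that $D_k>1/4$, or $F_k\ge1/2$. The $F_k$ of missed blocks sum to at most $\Phi$. So the number of missed blocks is at most $4\sum_kD_k+2\Phi\le C\Gamma/\epsilon$. □

## B. PROOF FOR SECTION 5.2

**PROOF OF THEOREM 5.3.** We may assume $\rho:=K/p\ge1$, since otherwise both bounds are trivial. Let $Y_k=a_ka_k^T-(s/p)I$. These matrices are independent and centered.

In both models, $\mathbb E\|a_k\|_1^2\le Cs^2$ and $\mathbb E\|a_k\|_2^8\le Cs^4$. The law of $a_k$ is invariant under signed permutations, so
$$\mathbb EY_k^2\preceq C(s^2/p)I,\qquad\mathbb E\operatorname{tr}Y_k^4\le Cs^4.$$
Using $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$, we get
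$$\mathbb E\operatorname{tr}\Big(\sum_kY_k\Big)^4\le K\,\mathbb E\operatorname{tr}Y_1^4+3K^2\operatorname{tr}\big((\mathbb EY_1^2)^2\big)\le CK^2s^4/p.$$
Write $W=\rho s(I+\Delta)$, where $\Delta=\sum_kY_k/(\rho s)$. Then
$$\mathbb E\|\Delta\|_1\le Cps,\qquad\mathbb E\|\Delta\|_F^2\le Cp/\rho,\qquad\mathbb E\|\Delta^2\|_F^2\le Cp/\rho^2.$$

For $x\ge-1$, we have $|\sqrt{1+x}-1-x/2|\le x^2/2$ and $|\sqrt{1+x}-1|\le|x|$. Apply these to the eigenvalues of $\Delta$, and use $\|M\|_1\le p\|M\|_F$ for $p\times p$ matrices. This gives
$$\frac{\mathbb E\|W^{1/2}\|_1}{Ks}\le C\min\left\{\sqrt{\frac s\rho}+\sqrt{\frac p{s\rho^3}},\ \ \frac1{\sqrt{\rho s}}+\frac{\sqrt{p/s}}\rho\right\}.\tag{19}$$

Let $\rho=tp^{1/3}$ with $t\ge1$. The first expression is at most $2/\sqrt t$ when $s\le p^{1/3}$, and the second is at most $2/\sqrt t$ when $s\ge p^{1/3}$. If instead $\rho=ts$ with $t\ge1$ and $s\ge p^{1/4}$, the first expression is at most $2/\sqrt t$. For $t<1$ the corresponding claim is trivial.

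In the sign model, $\|A\|_1=Ks$. In the Gaussian model, Chebyshev's inequality gives $P(\|A\|_1<Ks/2)\le C/(Ks)$. Markov's inequality applied to (19) proves both claims. □

## C. PROOF FOR SECTION 5.3

**PROOF OF COROLLARY 5.4.** Model (1) is linear in $\beta$ and the symmetric matrix $W$. Its regressors $x_i$ and $x_ix_j$, $i\le j$, are linearly independent in $L^2$. Let $h$ be the Euclidean distance from $(\hat\beta,\hat B\hat B^T)$ to $(\beta^*,W)$.

Compare (2) with its value at $\beta^*$ and $(A,0)$. For some $c_0>0$, with probability tending to one,
$$c_0nh^2-O_P(\sqrt n)\,h+\lambda_n\big(\|\hat B\|_1-\|A\|_1\big)\le\lambda_n\sqrt p\,h.$$
Dropping $\|\hat B\|_1$ and using $\lambda_n/n\to0$ shows that $h=o_P(1)$. The first two terms together are at least $-O_P(1)$, so $\lambda_n\to\infty$ gives $\|\hat B\|_1\le\|A\|_1+o_P(1)$.

Any sequence of $p\times K'$ matrices with $B_mB_m^T\to W$ and $\limsup\|B_m\|_1\le\|A\|_1$ is bounded, and its limit points minimize (3). Since $A$ is identified, these limit points equal $(A,0)$ up to column permutations and signs. Applying this along almost surely convergent subsequences proves convergence in probability. □
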